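\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\oracle}{{\normalfont\texttt{BestPath}}\xspace}
\newcommand{\bench}{{\normalfont\texttt{Bench}}}
\newcommand{\bpilink}{{\normalfont\texttt{BeQuP-Link}}\xspace}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{A Short Proof for Learning Best Paths\\ in Quantum Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A quantum network may offer many noisy paths between two end nodes, and
finding the best one consumes quantum resources. Wang et al.\ proposed the
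algorithm BeQuP-Link for this task and bounded its resource complexity. This
paper gives a short, direct proof of their theorem, for the same algorithm and
the same confidence radius. One inequality shows that both paths compared in a
round are nearly best, up to the uncertainty of the links on which they
differ. Correctness and complexity both follow from it, in place of three
separate arguments by contradiction. The proof gives explicit constants and
covers both fidelity and secret key fraction. It also brings out two
qualifications that the original big-$O$ statement omits, and an example shows
that neither can be dropped.
\end{abstract}

\section{Introduction}\label{sec:intro}

Quantum networks carry quantum states between distant nodes over chains of
noisy links~\cite{wehner}. The quality of a link is not known in advance. It
can be estimated by network benchmarking~\cite{helsen}, but each benchmark
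uses up quantum resources. A learner who wants the path of highest fidelity
should therefore spend its benchmarks on the links that decide the answer.

Wang et al.~\cite{wang} designed \bpilink to do so. Consider $L$ links, paths
of at most $L_{\max}$ links, and link gaps $\Delta_\ell$, and let
$H=\sum_\ell\Delta_\ell^{-2}$. Their main theorem~\cite[Theorem~2]{wang}
states that, with probability at least $1-\delta$, the algorithm finds the
best path within
\begin{equation}\label{eq:source}
  O\bigl(L_{\max}^2H\log(LH/\delta)\bigr)
\end{equation}
benchmarks.\footnote{They also state a complexity bound for a path-level
algorithm, without a proof of it. We make no claim about that bound.}
Their proof uses one argument by contradiction for correctness. It uses two
more for complexity, selected by the position of the benchmarked link relative
to three paths. Each argument has its own chain of estimates.

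This paper shows that one estimate is enough. In each round, the algorithm
compares an empirical best path with a challenger. We bound the suboptimality
of \emph{both} paths by the uncertainty on their symmetric difference. If the
paths coincide, the bound is zero and the output is correct. If they do not,
one of them disagrees with the best path on the benchmarked link. We never
need to know which one, because either way the gap of that link obeys the same
bound.

The paper makes the following contributions.
\begin{itemize}
  \item We prove the theorem of Wang et al.\ from a single two-step
  inequality, \eqref{eq:key}, and obtain an explicit bound
  (Section~\ref{sec:link}). The only probabilistic input is the noise
  condition that defines the algorithm's confidence radius.
  \item We determine how \eqref{eq:source} must be read. Its constant depends
  on a lower bound for the link parameters, and inside the logarithm $H$ must
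  be $\max\{H,1\}$. Without either qualification the statement is false
  (Section~\ref{sec:analysis}).
  \item We deduce the bound for quantum key distribution (QKD), where the
  constant does not depend on the link parameters (Section~\ref{sec:qkd}).
\end{itemize}

\section{Background}\label{sec:background}

\subsection{Quantum Network}

A link joins two neighboring quantum switches, and a path is a chain of links
from the source to the destination. Each is modeled as a quantum channel. The
average fidelity $f$ of a channel measures how well it preserves a random pure
state.

\subsection{Network Benchmarking}

Network benchmarking~\cite{helsen} bounces a state between two nodes while
applying random Clifford operations. The measured signal decays at a rate set
by a depolarizing parameter $p$, and $f=(1+p)/2$. We write $\bench(\ell)$ for
one run on link $\ell$. It returns a noisy estimate of that link's parameter
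and costs one unit of resources.

\section{Model}\label{sec:model}

We use the link-level model of~\cite{wang}. Logarithms are natural.

\subsection{Network Model Parameters}

Let $\cL$ be a set of $L$ links and $\cK$ a set of at least two paths. Path
$k$ uses the links $\cL(k)\subseteq\cL$, and $L_{\max}=\max_k|\cL(k)|$. The
sets $\cL(k)$ are known, nonempty and distinct, and they cover $\cL$. We need
no further structure, and in particular not the full-rank normalization
of~\cite{wang}. Link $\ell$ has an unknown depolarizing parameter
$p_\ell\in(0,1)$. Let $p_{\min}>0$ be any lower bound on these parameters, for
example their minimum. The learner need not know it.

\subsection{Fidelity Parameter Transformation}

For a vector $\bm q$ with positive entries, put
\[
  F_{\bm q}(k)=\sum_{\ell\in\cL(k)}\log q_\ell,
  \qquad F=F_{\bm p}.
\]
Depolarizing parameters multiply along a path, so the path $k^*$ of highest
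fidelity maximizes $F$. It is assumed unique. With $\triangle$ denoting
symmetric difference, the link gaps of~\cite{wang} can be written as
\begin{equation}\label{eq:gap}
  \Delta_\ell=\min\bigl\{F(k^*)-F(k):
  \ell\in\cL(k)\,\triangle\,\cL(k^*)\bigr\}.
\end{equation}
A link that lies on every path has $\Delta_\ell=\infty$ and contributes zero
to $H=\sum_{\ell\in\cL}\Delta_\ell^{-2}$.

\subsection{Link-level Network Benchmarking}

Let $\bar X_\ell(n)$ be the average of the first $n$ outputs of
$\bench(\ell)$. The noise is described by a known constant $C>0$ such that,
for all $\ell$, $n\ge1$ and $\eta\in(0,1/2]$,
\begin{equation}\label{eq:noise}
  \mathbb{P}\Bigl(|\bar X_\ell(n)-p_\ell|>\sqrt{C\log(1/\eta)/n}\Bigr)
  \le\eta .
\end{equation}
This condition is what defines $C$ in the statement of~\cite[Theorem~2]{wang},
where it is adapted from Liu et al.~\cite{liu}. For example, it holds with
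$C=1$ for independent outputs in $[0,1]$ with mean $p_\ell$, by Hoeffding's
inequality
$\mathbb{P}(|\bar X_\ell(n)-p_\ell|>x)\le2e^{-2nx^2}$~\cite{hoeffding}.

\subsection{Online Learning Problem Formulation}

Given $\delta\in(0,1)$, the learner benchmarks links one at a time and then
outputs a path, which must be $k^*$ with probability at least $1-\delta$. The
resource complexity $Q$ is the number of benchmarks used.

\section{A Link-Level Algorithm}\label{sec:link}

This section recalls \bpilink and states its guarantee. All proofs are in the
appendix.

\subsection{Algorithm Design}\label{sec:design}

\subsubsection{\oracle Subroutine}
The call $\oracle(\bm q)$ returns a maximizer of $F_{\bm q}$ over $\cK$. A
lower confidence bound can be nonpositive, and \cite{wang} does not specify
its logarithm. Either of two conventions may be used.
\begin{itemize}
  \item Treat nonpositive entries as infinitesimal. That is, prefer paths with
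  fewer such entries, and then compare the products of the remaining entries.
  This needs no prior knowledge. In each call it is equivalent to replacing
  those entries by a sufficiently small $\epsilon\in(0,p_{\min})$.
  \item Clip every entry to $[p_0,1]$, if a number $0<p_0\le\min_\ell p_\ell$
  is known.
\end{itemize}
The upper bound uses only that a convention makes each entry positive, and
that any change moves the entry toward $p_\ell$ without passing it.

\subsubsection{\bpilink Algorithm}
In Algorithm~\ref{alg:link}, $N_{\ell,t}$ counts the benchmarks of link $\ell$
available in round $t$, so $\sum_\ell N_{\ell,t}=t$. The estimate of $p_\ell$
is $\hat p_{\ell,t}=\bar X_\ell(N_{\ell,t})$, and its confidence radius is
\[
  r_{\ell,t}=\sqrt{C\beta_t/N_{\ell,t}},
  \qquad \beta_t=\log(2Lt^3/\delta).
\]
All ties are broken arbitrarily.

\begin{algorithm}[t]
\caption{\bpilink (Wang et al.~\cite{wang})}\label{alg:link}
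\begin{algorithmic}[1]
  \State Benchmark every link once
  \For{$t=L,L+1,\dots$}
    \State $\hat k_t\gets\oracle(\hat{\bm p}_t)$
      \Comment{empirical best}
    \State $\tilde p_{\ell,t}\gets
      \begin{cases}
        \hat p_{\ell,t}-r_{\ell,t} & \text{if }\ell\in\cL(\hat k_t)\\
        \hat p_{\ell,t}+r_{\ell,t} & \text{if }\ell\notin\cL(\hat k_t)
      \end{cases}$
    \State $\tilde k_t\gets\oracle(\tilde{\bm p}_t)$
      \Comment{challenger}
    \State $\cD_t\gets\cL(\hat k_t)\,\triangle\,\cL(\tilde k_t)$
    \If{$\cD_t=\emptyset$} \Return $\hat k_t$ \EndIf
    \State Benchmark a link $\ell_t\in\cD_t$ of largest radius
  \EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Quantum Resource Complexity Analysis}\label{sec:analysis}

Let $\cE$ be the event that
\[
  p_\ell\in I_{\ell,t}:=
  [\hat p_{\ell,t}-r_{\ell,t},\ \hat p_{\ell,t}+r_{\ell,t}]
\]
for every link $\ell$ and every round $t$ that is reached. The analysis rests
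on one deterministic fact.

\begin{lemma}[Both paths are nearly best]\label{lem:both}
Suppose that $\cE$ holds and that every link of $\cD_t$ has radius at most
$r$, where $0\le r\le p_{\min}/4$. Then
\[
  F(k^*)-F(k)\le\frac{4r\,|\cD_t|}{p_{\min}}
  \qquad\text{for }k\in\{\hat k_t,\tilde k_t\}.
\]
\end{lemma}

The lemma assumes nothing about the radii outside $\cD_t$, although $k^*$ may
use such links.

\begin{theorem}[Resource complexity of \bpilink]\label{thm:main}
Let $\delta\in(0,1)$ and $M=16Cp_{\min}^{-2}(L+4L_{\max}^2H)$. With
probability at least $1-\delta$, Algorithm~\ref{alg:link} stops, outputs
$k^*$, and satisfies
\begin{equation}\label{eq:explicit}
  Q\le2L+2M\log\frac{2L(6M)^3}{\delta}.
\end{equation}
In particular,
\begin{equation}\label{eq:bigO}
  Q=O\Bigl(L_{\max}^2H\log\frac{L\max\{H,1\}}{\delta}\Bigr),
\end{equation}
with a constant that depends only on $C$ and $p_{\min}$.
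\end{theorem}

For $H\ge1$, the expressions \eqref{eq:bigO} and \eqref{eq:source} are
identical. This holds, for instance, whenever some suboptimal path has
$F(k)\ge F(k^*)-1$. The statement in~\cite{wang} does not mention the maximum
or the dependence on $p_{\min}$. The next result shows that the algorithm
itself requires both.

\begin{proposition}[Both qualifications are necessary]\label{prop:necessary}
Let $m\ge1$ and $0<a\le1/4$. Take two link-disjoint paths of $m$ links each,
with link parameters $2a$ on the first and $a$ on the second. Let the
benchmarks be noiseless and let $C=1$. Under either convention,
\[
  Q\ge\frac{m}{18a^2}\log\frac m\delta,
  \quad\text{while}\quad
  L_{\max}^2H\log\frac{LH}{\delta}\le5m\log\frac9\delta .
\]
\end{proposition}

Letting $a\to0$ with $m=1$ shows that the constant must depend on $p_{\min}$.
Letting $m\to\infty$ with $a$ and $\delta$ fixed shows that $\max\{H,1\}$
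cannot be replaced by $H$.

\section{Learning Best Path for QKD}\label{sec:qkd}

For QKD, Wang et al.\ rank paths by secret key fraction. In their model this
amounts to maximizing $F_{\bm w}$, where $w_\ell=(2p_\ell+1)/3$. Their QKD
variant of \bpilink applies $x\mapsto(2x+1)/3$ to each entry before passing it
to \oracle.

\begin{corollary}[Resource complexity for QKD]\label{cor:qkd}
Define $k^*$, $\Delta_\ell$ and $H$ using $F_{\bm w}$. Then
Theorem~\ref{thm:main} holds for the QKD variant with
$M=64C(L+4L_{\max}^2H)$, and the constant in \eqref{eq:bigO} depends only
on~$C$.
\end{corollary}

The calculations in the appendix of~\cite{wang} are written in the variables
$w_\ell$, while the theorem there is stated for fidelity.
Theorem~\ref{thm:main} and Corollary~\ref{cor:qkd} cover both versions.

\section{Related Works}\label{sec:related}

Liu et al.~\cite{liu} used network benchmarking to select the best of several
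parallel quantum links. Wang et al.~\cite{wang} extended the problem to paths
that share links. The model, the algorithm and the bound \eqref{eq:source} are
theirs.

Chen et al.~\cite{chen} introduced combinatorial pure exploration and the
CLUCB algorithm for additive rewards. \bpilink is CLUCB with logarithms taken
inside the oracle. We keep their outer plan, which is to show that an arm with
a small radius is no longer sampled and then to sum over arms. Their proof of
the first step~\cite[Lemma~10]{chen} goes through exchange classes. This gives
a width parameter that can be smaller than $L_{\max}$, a refinement that
\eqref{eq:source} does not contain and that we do not pursue.

Huang et al.~\cite{huang} gave a compact analysis for separable rewards, by
contradiction and through a hybrid parameter vector. It concerns a different
algorithm, which tests whether the optimizer is constant over the whole
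confidence box. Du et al.~\cite[Appendix~F]{du} analyzed an LUCB-type
algorithm for general rewards, with a separate lemma for correctness. Wang and
Zhu~\cite{wangzhu} measured complexity by the size of symmetric differences,
as we do, for a randomized challenger and additive rewards.

The principle behind Lemma~\ref{lem:both} has precedents. Gap-based best arm
identification controls the gaps of a leader and a challenger by their
uncertainty~\cite{gabillon,xu}. In linear dueling bandits, the regret of a
leader and its most optimistic rival is bounded by the confidence width of
their difference; see~\cite{bengs} and~\cite[Appendix~C]{di}.
Inequality~\eqref{eq:key} itself is the usual correctness argument for
CLUCB-type algorithms~\cite{chen,wang}. Our simplification is to use it in
every round and for both paths. Together with \eqref{eq:gap}, it then gives
the complexity bound as well.

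\section{Conclusion}\label{sec:conclusion}

This paper derived the correctness and the resource complexity of \bpilink
from one observation: both paths that the algorithm compares are nearly best,
up to the uncertainty on the links where they differ. The argument needs no
exchange classes and no case analysis on the position of a link, and it gives
explicit bounds for fidelity and for secret key fraction.

\newpage
\onecolumn
\appendix

\subsection{Proof for Algorithm~\ref{alg:link}}

We show that $\cE$ is likely, prove Lemma~\ref{lem:both}, and read off both
parts of Theorem~\ref{thm:main} on $\cE$.

\subsubsection{High Probability Event}

Apply \eqref{eq:noise} with $\eta=\delta/(2Ln^3)$ to every link and every
$n\ge1$. The failure probabilities sum to at most
$\frac\delta2\sum_n n^{-3}<\delta$. If no failure occurs, then $\cE$ holds,
because $N_{\ell,t}\le t$.

\subsubsection{Proof of Lemma~\ref{lem:both}}

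Drop the index $t$, and let $\hat{\bm p}$ and $\tilde{\bm p}$ denote the
inputs of \oracle after the convention of Section~\ref{sec:design} is applied.
On $\cE$, the numbers $p_\ell,\hat p_\ell,\tilde p_\ell$ all lie in $I_\ell$.
Moreover, $\tilde p_\ell\le p_\ell$ on $\cL(\hat k)$ and
$\tilde p_\ell\ge p_\ell$ elsewhere. Put
$g(\bm q)=F_{\bm q}(\tilde k)-F_{\bm q}(\hat k)$. Then
\begin{equation}\label{eq:key}
  F(k^*)-F(\hat k)
  \overset{(a)}{\le}F_{\tilde{\bm p}}(k^*)-F_{\tilde{\bm p}}(\hat k)
  \overset{(b)}{\le}g(\tilde{\bm p}),
\end{equation}
where (a) holds because shared links cancel and $\tilde{\bm p}$ lowers the
links of $\hat k$ and raises all others, and (b) holds because $\tilde k$
maximizes $F_{\tilde{\bm p}}$. We have $g(\hat{\bm p})\le0$ by the choice of
$\hat k$, and $g(\bm p)=F(\tilde k)-F(\hat k)$ by definition. Hence
\eqref{eq:key} gives
\[
  F(k^*)-F(\hat k)\le g(\tilde{\bm p})-g(\hat{\bm p})
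  \qquad\text{and}\qquad
  F(k^*)-F(\tilde k)\le g(\tilde{\bm p})-g(\bm p).
\]
Now $g(\bm q)$ is a sum of terms $\pm\log q_\ell$, one for each $\ell\in\cD$.
For such a link, $I_\ell$ contains $p_\ell$ and has length at most
$2r\le p_{\min}/2$, so it lies in $[p_{\min}/2,\infty)$. The logarithm
therefore varies by at most $4r/p_{\min}$ on $I_\ell$, and both right-hand
sides are at most $4r|\cD|/p_{\min}$. \qed

\subsubsection{Correctness}

When the algorithm stops, $\cD_t=\emptyset$. Lemma~\ref{lem:both} with $r=0$
gives $F(\hat k_t)\ge F(k^*)$, so $\hat k_t=k^*$.

\subsubsection{Complexity}

Suppose that link $\ell$ is benchmarked in round $t$, so that $r=r_{\ell,t}$
is the largest radius in $\cD_t$. The paths $\hat k_t$ and $\tilde k_t$
disagree on $\ell$, so one of them disagrees with $k^*$ on $\ell$. Since
$|\cD_t|\le2L_{\max}$, Lemma~\ref{lem:both} and \eqref{eq:gap} give
$\Delta_\ell\le8L_{\max}r/p_{\min}$ unless $r>p_{\min}/4$. Thus
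\[
  N_{\ell,t}=\frac{C\beta_t}{r^2}\le M_\ell\beta_t,
  \qquad\text{where }
  M_\ell=\frac{16C}{p_{\min}^2}
  \Bigl(1+\frac{4L_{\max}^2}{\Delta_\ell^2}\Bigr).
\]
Each counter starts at $1$ and increases only in rounds where this inequality
holds, and $\beta_t$ is increasing. So $N_{\ell,t}\le1+M_\ell\beta_t$ for every
link in every round $t$ that is reached. Summing over links, and using
$\sum_\ell M_\ell=M$ and $\log t\le\log(6M)+t/(6M)$, we get
\[
  t\le L+M\log\frac{2Lt^3}{\delta}
  \le L+M\log\frac{2L(6M)^3}{\delta}+\frac t2 .
\]
Hence the algorithm stops and \eqref{eq:explicit} holds.

To pass to \eqref{eq:bigO}, we absorb the additive terms $L$. Let
$\lambda=\log(1/p_{\min})$, and let $c<L$ be the number of links that lie on
every path. Any path has at most $L_{\max}-c$ links outside $\cL(k^*)$. So each
of the other $L-c$ links has
$\Delta_\ell\le\lambda(L_{\max}-c)\le\lambda L_{\max}(L-c)/L$, which gives
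$\lambda^2L_{\max}^2H\ge L^2/(L-c)\ge L$. Thus $L$ and $M$ are both
$O(L_{\max}^2H)$. Since $L_{\max}\le L$ and $L\ge2$, the logarithm in
\eqref{eq:explicit} is at most a constant times $\log(L\max\{H,1\}/\delta)$.
This proves Theorem~\ref{thm:main}. \qed

\subsection{Proof of Proposition~\ref{prop:necessary}}

Every gap equals $m\log2$. Hence $L_{\max}^2H=2m/\log^22\le5m$ and
$LH=4/\log^22\in[1,9]$, which gives the second inequality.

Let $A$ and $B$ be the link sets of the first and second paths. As there is no
noise, $\hat k_t$ is always the first path. Under either convention,
$\tilde p_{\ell,t}\le2a$ on $A$ and
$\tilde p_{\ell,t}\ge\min\{1,a+r_{\ell,t}\}$ on $B$. If more than $m/2$ links of
$B$ have radius at least $3a$, the product over $B$ exceeds
$4^{m/2}a^m=(2a)^m$, and the algorithm continues. So at the stopping round at
least $m/2$ links have radius below $3a$. Each of them has been benchmarked
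more than $\beta_t/(9a^2)\ge\log(m/\delta)/(9a^2)$ times, which gives the first
inequality. \qed

Requiring the family of link sets to have incidence rank $L$ does not remove
either obstruction. For $m=1$ the rank is already $L$. For $m\ge2$, add the
sets $B\cup\{i\}$ and $(B\cup\{i\})\setminus\{j\}$ for all $i\in A$ and
$j\in B$. The rank becomes $L$, the gaps stay between $(m-1)\log2$ and
$m\log2$, and $L_{\max}=m+1$. The lower bound on $Q$ is unchanged.

\subsection{Proof of Corollary~\ref{cor:qkd}}

The map $\psi(x)=(2x+1)/3$ commutes with averaging and satisfies
$\psi(x\pm r)=\psi(x)\pm2r/3$. The QKD variant is therefore exactly
Algorithm~\ref{alg:link}, run on the outputs $\psi(\bench(\ell))$ with the
constant $4C/9$. These outputs satisfy \eqref{eq:noise} with that constant and
with the parameters $w_\ell\in(1/3,1)$. Apply Theorem~\ref{thm:main} with
$p_{\min}=1/3$. \qed

\end{document}
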